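\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\eps}{\epsilon}
\newcommand{\tm}{\widetilde{m}}
\newcommand{\mbar}{\overline{m}}

\title{Auditing Fairness When the Favored Group Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential audits of a model whose mean predictions for two groups always differ by at least $\Delta$, but which occasionally reverses the group it favors. We construct such a model that reverses about once every $1/\Delta^2$ observations and whose audited predictions are exactly independent fair coin flips, forever. No valid test has nontrivial power against it. This frequency is sharp up to a factor $1+O(\Delta)$: a betting test detects every model that reverses less often. We also give a closed form for the threshold when gaps up to $\eps$ are tolerated, and for the leading constant of the optimal expected stopping time at every frequency below the threshold. The undetectable model reacts to past audit data. If those data are kept confidential, evasion requires more reversals by a factor of order $1/\Delta$.
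\end{abstract}

{\small\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

A deployed model is retrained and adjusted while it is being audited. Some of these updates respond to the very decisions that the auditor has seen. An operator who notices that one group has recently done better may correct the model, overshoot, and favor the other group for a while. The two groups can then have equal long-run averages even though they are treated unequally at every moment.

Chugg, Cortes-Gomez, Wilder, and Ramdas~\cite{chugg} formulate auditing under distribution shift so that such a model counts as unfair. Writing $\delta_t$ for the difference between the group means at time $t$, their hypotheses are essentially
\[
H_0:\ \delta_t=0\ \text{ for all }t,\qquad H_1:\ |\delta_t|\geq\Delta\ \text{ for all }t\geq n .
\]
Their Proposition~3 states that a betting test rejects under $H_1$ in expected time $O(n+\Delta^{-2}\log(1/(\Delta^2\alpha)))$. The proof bounds the absolute value of the cumulative gap from below by $(t-n)\Delta$, a step that tacitly assumes that $\delta_t$ keeps one sign. Some assumption on the sign is needed, since a model that tosses a coin at every step to choose the favored group can look fair.

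We ask how far the guarantee can be extended. Suppose that the sign reverses at a fraction $r$ of the steps. For which $r$ is an audit possible, and how long does it take? We answer both questions, and also allow the tolerance $|\delta_t|\leq\eps$ that \cite{chugg} introduces for constant means.

\textbf{Contributions.} Let $\eta=\eps/\Delta$ and $\psi(\theta)=(1+\theta)\artanh\theta$. In the first two items, the factor $\Delta^2$ is exact up to a relative error $O(\Delta)$, uniformly in $\eps$ and $r$.
\begin{enumerate}
\item The critical reversal rate is
\begin{equation}\label{eq:rstar}
r^\star=\frac{\Delta^2}{(1-\eta)^{-1}+\artanh\eta},
\end{equation}
which is $\Delta^2$ when $\eps=0$. Below it there is a test with power one. Above it there is an unfair model whose whole infinite sequence of predictions has the same law as that of a fair model.
\item For $r<r^\star$, the optimal worst-case expected stopping time is $\log(1/\alpha)/G$ to first order as $\alpha\to0$, where
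\begin{equation}\label{eq:G}
G=(1-\eta)\max_{\eta\leq\theta<1}\Big\{\Delta^2(\theta-\eta)-r\big(\psi(\theta)-\psi(\eta)\big)\Big\}.
\end{equation}
It is attained by a bettor who stores one number besides her wealth. The matching lower bound applies to all sequential tests.
\item If the model cannot react to the audit data, the critical rate is of order $\Delta-\eps$, whereas $r^\star$ is of order $\Delta(\Delta-\eps)$.
\end{enumerate}

To see how hiding works, picture an operator who computes the auditor's posterior belief about which group is favored. She chooses the sizes of the two possible gaps so that they cancel under this belief. The next observation then looks fair, but it still moves the belief, by an amount of order $\Delta$. After about $1/\Delta^2$ steps the belief approaches certainty and cancellation becomes impossible. Only then does she spend a small probability of reversal to push it back. Our bettor follows a closely related process, which tells her both which group to bet on and how much to stake.

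\textbf{Additional Related Work.}
We work within testing by betting~\cite{shafer,shekhar}. Optimal growth rates and the existence of power-one tests have recently been characterized for iid data~\cite{ram,ramdas26}. For adaptively chosen distributions, Brand\~ao, Harrow, Lee, and Peres~\cite{bhlp} show that adaptivity does not change the optimal error exponent when each hypothesis is a convex set. Our alternative is a union of two convex sets with a budget on moves between them, and here adaptivity changes even whether testing is possible. Levin, Pemantle, and Peres~\cite{lpp} find a different phase transition for hidden biased coins, in which the bias appears at renewal times independent of the outcomes. Strategic model changes are studied in~\cite{yan,ajarra,verma}. Those works concern manipulation after an audit, or updates that preserve the audited property.

The closest algorithmic tool is tracking the best expert~\cite{hw98}. Applied to the two constant bets, its standard bound earns about $(\Delta-\eps)^2$ per step and charges about $\log(1/r)$ per reversal. It therefore gives power only when $r\log(1/r)\lesssim(\Delta-\eps)^2$, which falls short of \eqref{eq:rstar} by an unbounded factor.

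Several of our techniques are borrowed. Steering an observer's posterior martingale goes back to Aumann and Maschler~\cite{aumann}, and an informed agent whose actions look like noise appears in Kyle's model of insider trading~\cite{kyle}. Intervening only at a boundary is familiar from singular control~\cite{karatzas}. Our bettor uses mirror descent~\cite{beck} with a bounded Bregman divergence, a known way to track a moving target~\cite{hw01}. What is new is a regularizer, a stake, and an unfair model that match each other, together with the formulas \eqref{eq:rstar} and \eqref{eq:G}.

\section{Preliminaries}

At each time $t\geq1$ the auditor receives predictions $\hY_t^0,\hY_t^1\in[0,1]$, one from each group. Let $g_t=\hY_t^0-\hY_t^1$, and let $\cF_t$ be generated by the predictions up to time $t$. A \emph{model} may have private information, described by a larger filtration $(\cG_t)$. Given $\cG_{t-1}$, the two predictions are independent with means $\mu_0(t)$ and $\mu_1(t)$. Their distributions are otherwise arbitrary. A model is \emph{deterministic} if $\cG_t=\cF_t$, so that its updates are functions of past predictions.

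\textbf{Fairness.}
The \emph{gap} is $\delta_t=\mu_0(t)-\mu_1(t)$. Its sign $s_t$ identifies the favored group, and $R_t=|\{2\leq i\leq t:s_i\neq s_{i-1}\}|$ counts \emph{reversals}.

\begin{definition}
Let $0\leq\eps<\Delta$ and $r>0$. A model belongs to $H_0$ if $|\delta_t|\leq\eps$ for all $t$. It belongs to $H_1(\Delta,r)$ if $|\delta_t|\geq\Delta$ for all $t$ and the slack $B=\sup_{t\geq0}(R_t-rt)$ has finite expectation.
\end{definition}

In particular, $H_1(\Delta,r)$ covers a hard budget $R_t\leq rt+b$ for any constant $b$.

\textbf{Problem Formulation.}
A sequential test is an $(\cF_t)$-stopping time $\tau$ at which the null is rejected. It may use independent randomization, which we place in $\cF_0$. It has \emph{level} $\alpha\in(0,1)$ if $P(\tau<\infty)\leq\alpha$ for every model in $H_0$. Its \emph{power} against a model is the probability that $\tau<\infty$.

\textbf{Martingales and notation.}
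Ville's inequality~\cite{ville} says that a nonnegative supermartingale started at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$. We write $[x]_c$ for the projection of $x$ onto $[-c,c]$. Throughout, $\Delta\leq\Delta_0$ for a small absolute constant $\Delta_0$, and $C$ is a large absolute constant with $C\Delta_0\leq1/2$. Constants in $O(\cdot)$ are absolute.

With $\eta=\eps/\Delta$ and $\theta\in[\eta,1)$, put
\[
T(\theta)=\psi'(\theta)=\frac1{1-\theta}+\artanh\theta,\qquad
A=(1-\eta)(\theta-\eta),\qquad J=(1-\eta)\big(\psi(\theta)-\psi(\eta)\big).
\]
Thus $r^\star=\Delta^2/T(\eta)$. The versions of \eqref{eq:G} that include error terms are
\[
G_\pm=\max_{\eta\leq\theta<1}\big\{(1\pm C\Delta)\Delta^2A-rJ\big\}.
\]
Since $T$ increases to infinity, $G_\pm>0$ exactly when $r<(1\pm C\Delta)r^\star$. The maximizer then solves $T(\theta)=(1\pm C\Delta)\Delta^2/r$.

\section{Methods}

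We give the test first, and then the models that show it to be optimal. Both use a state $m\in[-1,1]$, to be read as a belief about the mean of $s_t$, and the functions
\[
u(m)=\min\{|m|,\theta\},\qquad \sigma(m)=(1+|m|)(1-u(m)),\qquad \lambda(m)=(u(m)-\eta)_+ .
\]
Proofs are in Appendix~\ref{app:proofs}.

\subsection{Betting on the favored group}

Fix $\theta\in(\eta,1)$. The bettor backs the group indicated by $\sgn(m_t)$, with payoff
\begin{equation}\label{eq:payoff}
S_t=1+2\Delta(1-\Delta)\,\lambda(m_t)\,\big(\sgn(m_t)g_t-\eps\big).
\end{equation}
The parameter $\theta$ caps her stake. To describe how her belief changes, define
\[
h=\frac{A-\lambda^2}{\sigma^2},\qquad w=\frac{A-\lambda^2}{1-u},\qquad
\beta(m)=\sgn(m)\Big(\frac{A+(1+\eta)\lambda(m)}{w(m)}-1\Big).
\]
Let $\Phi$ be the even function with $\Phi(0)=0$ and $\Phi''=h$. Lemma~\ref{lem:calc} shows that $\Phi'$ is an increasing bijection from $[-1,1]$ to $[-J/2,J/2]$. Algorithm~\ref{alg:main} runs mirror descent with regularizer $\Phi$.

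\begin{algorithm}[h]
\caption{Betting against reversals}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $\alpha$, $\eps$, $\Delta$, and $\theta\in(\eps/\Delta,1)$
\State $\cK_0\gets1$, $m_1\gets0$
\For{$t=1,2,\dots$}
\State Observe $g_t$ and set $\cK_t\gets\cK_{t-1}S_t$, with $S_t$ as in \eqref{eq:payoff}
\State \textbf{Reject} if $\cK_t\geq1/\alpha$
\State $z_t\gets2\Delta\,\sigma(m_t)h(m_t)\,\big(g_t-\Delta\beta(m_t)\big)$
\State $m_{t+1}\gets(\Phi')^{-1}\big([\Phi'(m_t)+z_t]_{J/2}\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

In expectation, her log-wealth gains about $\Delta^2A$ per step and is charged at most $J$ per reversal. For $\eps=0$ these amounts are $\theta\Delta^2$ and $(1+\theta)\artanh\theta$.

\begin{proposition}\label{prop:upper}
Algorithm~\ref{alg:main} has level $\alpha$. If $\gamma:=(1-C\Delta)\Delta^2A-rJ>0$, then it has power one against every model in $H_1(\Delta,r)$, and
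\[
\E[\tau]\leq\frac{\log(1/\alpha)+1+J(1+\E[B])}{\gamma}.
\]
If $r<(1-C\Delta)r^\star$, the best choice of $\theta$ gives $\gamma=G_->0$ and $J\leq\log(2\Delta^2/r)$.
\end{proposition}

\subsection{A model that no audit can detect}\label{sec:model}

Our models are classifiers. To \emph{serve} a gap $\delta\in[-1/2,1/2]$, toss a fresh private fair coin to choose between the means $(\frac12+\delta,\frac12)$ and $(\frac12,\frac12-\delta)$, and output independent Bernoulli predictions with those means. Either choice has gap $\delta$. Averaged over the coin, the pair $(y^0,y^1)\in\{0,1\}^2$ has probability
\begin{equation}\label{eq:pmf}
\tfrac14\big(1+2\delta(y^0-y^1)\big).
\end{equation}
This is affine in $\delta$. Hence a model serving $\delta_t$ produces the same law of predictions as the model serving $\E[\delta_t\mid\cF_{t-1}]$.

For $\theta\in[\eta,1)$ we define a model $\mathsf M(\theta)$. Let $\mbar=1-4\Delta(1-\theta)$, and split time into epochs of length $N=\lceil T(\theta)/\Delta^3\rceil$. At the first step of an epoch, set $m_t=0$ and draw a fresh uniform sign $s_t$. Each step proceeds as follows.
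\begin{enumerate}
\item Serve the gap
\begin{equation}\label{eq:gap}
\delta_t=\Delta\Big([m_t]_\theta+\frac{s_t\,\sigma(m_t)}{1+s_tm_t}\Big).
\end{equation}
\item After seeing $g_t$, compute
\begin{equation}\label{eq:bayes}
\tm_t=m_t+\frac{2\Delta\,\sigma(m_t)\,g_t}{1+2\Delta[m_t]_\theta\,g_t},\qquad q_t=\frac{(|\tm_t|-\mbar)_+}{2}.
\end{equation}
\item Unless the epoch has ended, set $m_{t+1}=[\tm_t]_{\mbar}$. If $s_t=\sgn(\tm_t)$, reverse the sign with probability $2q_t/(1+|\tm_t|)$. Otherwise keep it.
\end{enumerate}
We will show that $m_t=\E[s_t\mid\cF_{t-1}]$. The true gap has absolute value at least $\Delta$, while the gap visible to the auditor is $\Delta[m_t]_\theta$. Reversals occur at rate about $\Delta^2/T(\theta)$. Taking $\theta=\eta$ puts the visible gap within the tolerance.

\begin{proposition}\label{prop:hide}
If $r\geq(1+C\Delta)r^\star$, then $\mathsf M(\eta)\in H_1(\Delta,r)$, and its sequence of predictions has exactly the same law as that of a model in $H_0$. For $\eps=0$, all its predictions are independent $\mathrm{Ber}(1/2)$ variables.

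Consequently, every level-$\alpha$ test has power at most $\alpha$ against $\mathsf M(\eta)$, and also against some deterministic model in $H_1(\Delta,r)$.
\end{proposition}

The last assertion covers the formulation in \cite{chugg}, where means are conditioned on past data alone. The obstruction also survives a hard budget. If the model freezes its gap once another reversal would violate $R_t\leq rt+b$, its law changes by at most $P(B>b)\leq\E[B]/b$ in total variation. Nor are gaps of constant size essential. For $8\leq M\leq1/(2\Delta)$, a variant with $\Delta\leq|\delta_t|\leq M\Delta$ hides at rate $(1+O(1/M))r^\star$; see Appendix~\ref{app:hide}.

\subsection{Stopping times below the threshold}

An operator with fewer than $r^\star$ reversals per step must reveal something. Her best response is to let the visible gap rise to $\theta\Delta$, for the smallest $\theta$ she can afford.

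\begin{proposition}\label{prop:lower}
If $r<(1+C\Delta)r^\star$, there is a $\theta$ such that $\mathsf M(\theta)\in H_1(\Delta,r)$ and, for every $\alpha$, every level-$\alpha$ test satisfies
\[
\E[\tau]\geq\frac{\log(1/\alpha)-\log(4\Delta^2/r)}{G_+}
\]
under $\mathsf M(\theta)$. For each test, the same bound holds under some deterministic model in $H_1(\Delta,r)$.
\end{proposition}

Propositions~\ref{prop:upper} and~\ref{prop:lower} together give, for $r<(1-C\Delta)r^\star$,
\[
\frac1{G_+}\ \leq\ \inf_{(\tau_\alpha)}\ \sup_{H_1(\Delta,r)}\ \limsup_{\alpha\to0}\frac{\E[\tau_\alpha]}{\log(1/\alpha)}\ \leq\ \frac1{G_-},
\]
where the infimum is over families of level-$\alpha$ tests. Both sides are asymptotic to $1/G$ when $\Delta\to0$ with $\eta$ and $r/r^\star<1$ fixed.

\subsection{Unknown parameters and late onset}

The auditor chooses $\eps$, but will rarely know $\Delta$, $r$, or the time at which unfairness begins. The usual device of splitting the initial wealth removes the need to know them.

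\begin{proposition}\label{prop:mix}
There is a wealth process, depending only on $\eps$, for which rejecting at $1/\alpha$ has level $\alpha$ and the following holds. If a model satisfies the conditions of $H_1(\Delta,r)$ from a fixed time $n$ onward, with $r<(1-C\Delta)r^\star$, then $\E[\tau]<\infty$ and $\limsup_{\alpha\to0}\E[\tau]/\log(1/\alpha)\leq1/G_-$.
\end{proposition}

\subsection{Confidential audits}

The model $\mathsf M(\theta)$ needs to know what the auditor has seen. Call a model \emph{blind} if its gaps are fixed in advance, possibly at random, so that every $\delta_t$ is $\cG_0$-measurable.

\begin{proposition}\label{prop:blind}
If $r\leq(\Delta-\eps)/7$, there is a level-$\alpha$ test with power one against every blind model in $H_1(\Delta,r)$. If $r\geq2(\Delta-\eps)$, some blind model in $H_1(\Delta,r)$ has the same law of predictions as a model in $H_0$.
\end{proposition}

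Since $0\leq\artanh\eta\leq(1-\eta)^{-1}$, the rate $r^\star$ lies between $\Delta(\Delta-\eps)/2$ and $\Delta(\Delta-\eps)$. Denying the model access to the audit data therefore multiplies the critical rate by a factor of order $1/\Delta$, at every tolerance.

\section{Examples}

\textbf{Exact fairness.} Let $\eps=0$. As $r\to0$ we have $G\to\Delta^2$, so $\Delta^2/G$ is the factor by which reversals slow the best audit. Evaluating \eqref{eq:G} gives the following leading-order values.
\begin{center}
\begin{tabular}{l|ccccc}
Mean time between reversals, in units of $1/\Delta^2$ & 102.6 & 11.47 & 2.55 & 1.59 & 1.21\\
Optimal cap $\theta$ & 0.99 & 0.9 & 0.5 & 0.25 & 0.1\\
Slowdown $\Delta^2/G$ & 1.07 & 1.52 & 5.66 & 20.4 & 112
\end{tabular}
\end{center}
Because $\psi(\theta)=\theta+\theta^2+O(\theta^3)$ near zero, the slowdown diverges like $4(1-r/r^\star)^{-2}$ at the threshold.

\textbf{A gap just above the tolerance.} Let $\eta$ be close to $1$. Detecting a constant gap $\Delta$ takes on the order of $(\Delta-\eps)^{-2}$ observations, and one might expect that the favored group must stay fixed for that long. By \eqref{eq:rstar}, the critical mean duration is only about $1/(\Delta(\Delta-\eps))$, which is shorter by the factor $1-\eta$. The bettor learns the direction of the gap much faster than she can prove that it exceeds $\eps$, and she accumulates that proof over many reversals.

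\section{Summary}

A persistent gap between two groups does not by itself guarantee that a sequential audit will succeed. The guarantee of \cite{chugg} can be extended, with a different bettor, to reversal rates up to $r^\star$, and no test extends it further. Below this rate, \eqref{eq:G} gives the cost of reversals.

\textbf{Limitations and societal impact.}
The constants are sharp for small gaps, and we have not optimized $C$ or $\Delta_0$. They are worst-case constants, attained by classifiers with acceptance rates near one half. The blind threshold is determined only up to a constant factor, and the test used for it is not designed to be fast. Our construction describes a way to evade an audit, while Proposition~\ref{prop:blind} gives a reason to keep the audited cases confidential. Whether alternating advantages are a harm depends on the application, since the people affected in one period are usually not those who benefit in the next.

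\appendix

\section{Omitted proofs}\label{app:proofs}

\subsection{Auxiliary calculations}

Write $T=T(\theta)$ and $\kappa=\theta-\eta$, so that $A=\kappa(1-\eta)$ and $0\leq\lambda\leq\kappa$.

\begin{lemma}\label{lem:calc}
Let $\theta\in[\eta,1)$, with $\theta>\eta$ in the statements involving $h$, $w$, or $\beta$.
\begin{enumerate}
\item[(a)] $w\geq\max\{A,\lambda\}$, $h>0$, $|\beta|\leq1$, and $\lambda(m)(|m|-\eta)+(1-|m|)w(m)=A$.
\item[(b)] $\int_{-1}^1\sigma^{-2}=T$ and $\int_{-1}^1h=J$. Moreover, $\kappa\leq J\leq\min\{AT,\log(2T)\}$.
\item[(c)] If $m,m'\in[-1,1]$ and $|m'-m|\leq6\Delta\sigma(m)$, then $\sigma(m')/\sigma(m)$ and $h(m')/h(m)$ are both $1+O(\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $|m|\leq\eta$, then $\lambda=0$ and $w=A/(1-|m|)\geq A$. Otherwise $\lambda=u-\eta$ and
\[
A-\lambda^2\geq\kappa(1-\eta)-\kappa\lambda=\kappa(1-u),
\]
so $w\geq\kappa\geq\max\{A,\lambda\}$, with $w=\kappa$ when $|m|\geq\theta$. In both cases $h>0$ and $0<A+(1+\eta)\lambda\leq2w$, which gives $|\beta|\leq1$. The left side of the identity is $\lambda^2+(A-\lambda^2)$ for $|m|\leq\theta$, and $\kappa(|m|-\eta)+\kappa(1-|m|)$ for $|m|\geq\theta$.

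(b) On $|m|\leq\theta$ we have $\sigma=1-m^2$, and the integral of $\sigma^{-2}$ is $\theta/(1-\theta^2)+\artanh\theta$. On $|m|\geq\theta$ we have $\sigma=(1-\theta)(1+|m|)$, and the integral is $1/(1-\theta^2)$. These sum to $T$. Next, $2(m-\eta)^2/(1-m^2)^2$ has antiderivative
\[
\frac{(1+\eta^2)m-2\eta}{1-m^2}-(1-\eta^2)\artanh m .
\]
Evaluating between $\eta$ and $\theta$ and adding $\kappa^2/(1-\theta^2)$ gives
\[
\int_{-1}^1\frac{\lambda^2}{\sigma^2}=\frac{A}{1-\theta}-(1-\eta^2)(\artanh\theta-\artanh\eta).
\]
Subtracting this from $AT$ gives $\int h=J$. Since $J=(1-\eta)\int_\eta^\theta\psi'$ and $\psi'$ is increasing, $\kappa\leq AT(\eta)\leq J\leq AT$. Also $J\leq2\artanh\theta\leq\log(2/(1-\theta))\leq\log(2T)$.

(c) The function $\sigma$ is $2$-Lipschitz, so between $m$ and $m'$ it stays within a factor $1\pm12\Delta$ of $\sigma(m)$. The function $h$ is continuous and piecewise smooth. By $\lambda\leq w$,
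\[
|(\log h)'|\leq\frac{2\lambda}{w(1-u)}+\frac4\sigma\leq\frac8\sigma .
\]
Integrating from $m$ to $m'$ proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

\paragraph{Level-$\alpha$ sequential test.}
The state $m_t$ is $\cF_{t-1}$-measurable and $S_t>0$. Under $H_0$ we have $\sgn(m_t)\delta_t\leq\eps$, so $\E[S_t\mid\cG_{t-1}]\leq1$. Ville's inequality applies to $(\cK_t)$.

\paragraph{One step of the belief.}
Let $D(a,m)=\Phi(a)-\Phi(m)-\Phi'(m)(a-m)$. Since $h$ is even and $D(1,m)=\int_m^1(1-y)h(y)\,dy$, Lemma~\ref{lem:calc}(b) gives
\begin{equation}\label{eq:Drange}
0\leq D(\pm1,m)\leq J .
\end{equation}
Fix a model in $H_1(\Delta,r)$ and a time $t$. We drop the index $t$, write $m'=m_{t+1}$, and evaluate all functions at $m$. Put $k=\sigma h=w/(1+|m|)$.

We have $|\int_m^{m'}h|\leq|z|\leq3\Delta\sigma h$. By Lemma~\ref{lem:calc}(c), the integrand is at least $h(m)/2$ within distance $6\Delta\sigma$ of $m$. Hence $|m'-m|\leq6\Delta\sigma$, and therefore $D(m',m)\geq(1-O(\Delta))h\cdot(m'-m)^2/2$.

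Next, $(\Phi'(m')-\Phi'(m)-z)(s-m')\geq0$. Indeed, the first factor vanishes unless the projection is active, in which case $m'=\pm1$ and the two factors cannot have opposite signs. Thus
\begin{align}
D(s,m)-D(s,m')&=\big(\Phi'(m')-\Phi'(m)\big)(s-m')+D(m',m)\notag\\
&\geq z(s-m)-\big\{z(m'-m)-D(m',m)\big\}\notag\\
&\geq z(s-m)-(1+O(\Delta))\frac{z^2}{2h}\notag\\
&\geq z(s-m)-2\Delta^2(A-\lambda^2)\big(g^2+O(\Delta)\big).\label{eq:md}
\end{align}
The last line uses $k^2/h=A-\lambda^2$ and $|\beta|\leq1$.

\paragraph{Growth of the wealth.}
Define $Z_t=\log S_t+D(s_t,m_t)-D(s_t,m_{t+1})$. We claim that
\begin{equation}\label{eq:drift}
\E[Z_t\mid\cG_{t-1}]\geq(1-C\Delta)\Delta^2A .
\end{equation}
Exchanging the groups negates $g,m,s,\beta$, and $z$, so we may assume $m\geq0$. At $m=0$ we have $\lambda=0$ and $w=A$, so we may take $\sgn(0)=1$. Write $\delta=\Delta d$, where $sd\geq1$. Since $|S-1|\leq4\Delta$, Taylor's theorem gives
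\[
\log S\geq2\Delta(1-\Delta)\lambda(g-\eps)-2\Delta^2\lambda^2\big(g^2+O(\Delta)\big).
\]
Adding \eqref{eq:md} and taking expectations,
\begin{equation}\label{eq:Z}
\frac{\E[Z_t\mid\cG_{t-1}]}{2\Delta^2}\geq L_s(d)-A\,\E[g^2\mid\cG_{t-1}]-O(A\Delta),
\end{equation}
where
\[
L_s(d)=(1-\Delta)\lambda(d-\eta)+k(s-m)(d-\beta).
\]
Conditional independence of the two predictions gives
\begin{equation}\label{eq:var}
\E[g^2\mid\cG_{t-1}]\leq\delta^2+\mu_0(1-\mu_0)+\mu_1(1-\mu_1)\leq\frac{1+\delta^2}2\leq\frac{1+\Delta|d|}2 .
\end{equation}

We first bound $L_s$ at $d=s$. Let $a_s=\lambda(s-\eta)+k(s-m)(s-\beta)$. The definition of $\beta$ says that $a_{-1}=-\lambda(1+\eta)+w(1+\beta)=A$. By Lemma~\ref{lem:calc}(a),
\[
\frac{1+m}2\,a_1+\frac{1-m}2\,a_{-1}=\lambda(m-\eta)+(1-m)w=A,
\]
so $a_1=A$ too. Hence $L_s(s)=A-\Delta\lambda(s-\eta)\geq(1-\Delta)A$.

The function $L_s$ is affine in $|d|$, with slope $s(1-\Delta)\lambda+k(1-sm)$. For $s=-1$ the slope is $w-(1-\Delta)\lambda\geq\Delta w\geq\Delta A$. For $s=1$ it is at least $\{\lambda+(1-m)w\}/2\geq A/2$. In both cases,
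\[
L_s(d)\geq(1-\Delta)A+\frac{A\Delta}2(|d|-1).
\]
Substitute this and \eqref{eq:var} into \eqref{eq:Z}. The terms in $|d|$ cancel, leaving $A/2-O(A\Delta)$. This proves \eqref{eq:drift}.

\paragraph{Expected stopping time.}
The divergences in $Z_t$ telescope over each run of constant sign. By \eqref{eq:Drange}, for every $n$,
\[
\sum_{t\leq n}Z_t\leq\log\cK_n+J(R_n+1)\leq\log\cK_n+J(rn+B+1).
\]
Apply this at $\tau\wedge n$, where $\log\cK_{\tau\wedge n}\leq\log(1/\alpha)+1$. Optional stopping and \eqref{eq:drift} give
\[
\gamma\,\E[\tau\wedge n]\leq\log(1/\alpha)+1+J(1+\E[B]).
\]
Letting $n\to\infty$ proves the bound, and hence power one. The best $\theta$ has $T\leq\Delta^2/r$, so the bound on $J$ follows from Lemma~\ref{lem:calc}(b). \qed

\subsection{Proof of Proposition~\ref{prop:hide}}\label{app:hide}

We analyze $\mathsf M(\theta)$ for general $\theta$, since Proposition~\ref{prop:lower} needs the same estimates. Note that $\theta\leq\mbar<1$.

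\paragraph{The model is always unfair.}
If $|m_t|\leq\theta$ or $s_t=\sgn(m_t)$, then \eqref{eq:gap} simplifies to $\delta_t=\Delta s_t$. In the remaining case, $\theta<|m_t|\leq\mbar$ and
\[
\frac{s_t\delta_t}{\Delta}=-\theta+\frac{(1+|m_t|)(1-\theta)}{1-|m_t|}\in\Big[1,\frac{2(1-\theta)}{1-\mbar}\Big]=\Big[1,\frac1{2\Delta}\Big].
\]
So the gap has sign $s_t$ and $\Delta\leq|\delta_t|\leq1/2$. In particular, it can be served.

\paragraph{The auditor's belief.}
The state $m_t$ is a function of past predictions. We show by induction that $\E[s_t\mid\cF_{t-1}]=m_t$. This holds at the start of an epoch. If it holds at $t$, then $s_t=s$ has conditional probability $(1+sm_t)/2$, and \eqref{eq:gap} gives
\begin{equation}\label{eq:visible}
\E[\delta_t\mid\cF_{t-1}]=\Delta[m_t]_\theta,\qquad
\E[s_t\delta_t\mid\cF_{t-1}]=\Delta\big(m_t[m_t]_\theta+\sigma(m_t)\big).
\end{equation}
By Bayes' rule and \eqref{eq:pmf},
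\[
\E[s_t\mid\cF_t]=\frac{m_t+2\Delta g_t\big(m_t[m_t]_\theta+\sigma(m_t)\big)}{1+2\Delta[m_t]_\theta\,g_t}=\tm_t .
\]
In particular $|\tm_t|\leq1$. Given $\cF_t$, the sign agrees with $\sgn(\tm_t)$ with probability $(1+|\tm_t|)/2$. So step 3 reverses it with probability $q_t$, and moves its conditional mean by $2q_t$ toward zero. The new mean is $[\tm_t]_{\mbar}$, which completes the induction.

\paragraph{Two potential functions.}
Let $f$ be $\sigma^{-2}$ or, when $\theta>\eta$, the function $h$. Let $I=\int_{-1}^1f$, which is $T$ or $J$ respectively. Let $F$ be even with $F(0)=0$ and $F''=f$. Then $F'(1)=I/2$ and $0\leq F\leq I/2$.

By \eqref{eq:pmf} and \eqref{eq:visible}, $g_t=\pm1$ with conditional probability $(1\pm2\Delta[m_t]_\theta)/4$, and otherwise $g_t=0$. So, given $\cF_{t-1}$, the increment $\tm_t-m_t$ has mean zero and variance
\[
\frac{2\Delta^2\sigma(m_t)^2}{1-4\Delta^2u(m_t)^2}.
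\]
Its absolute value is at most $6\Delta\sigma(m_t)$. Taylor's theorem and Lemma~\ref{lem:calc}(c) give
\begin{equation}\label{eq:gain}
\E[F(\tm_t)-F(m_t)\mid\cF_{t-1}]=(1+O(\Delta))\,\Delta^2(\sigma^2f)(m_t).
\end{equation}
On $[\theta,1]$ we have $\sigma^{-2}\leq(1-\theta)^{-2}$ and $h\leq\kappa/(1-\theta)$. In both cases $f\leq I/(1-\theta)$ there, so $F'(1)-F'(\mbar)\leq4\Delta I$. The projection moves $\tm_t$ by $2q_t$, and hence
\begin{equation}\label{eq:loss}
(1-8\Delta)\,Iq_t\leq F(\tm_t)-F([\tm_t]_{\mbar})\leq Iq_t .
\end{equation}
Finally, every epoch starts at $F(0)=0$. Telescoping within epochs gives, for all $n$,
\begin{equation}\label{eq:tele}
0\leq\sum_{t\leq n}\big\{F([\tm_t]_{\mbar})-F(m_t)\big\}\leq\frac I2\Big(\frac nN+1\Big).
\end{equation}

\paragraph{Reversal rate.}
Take $f=\sigma^{-2}$ and $n=N$. Equation \eqref{eq:gain} and the left inequalities in \eqref{eq:loss} and \eqref{eq:tele} give
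\[
\E\sum_{t\leq N}q_t\leq(1+O(\Delta))\frac{N\Delta^2}{T}.
\]
Let $X_j$ be one plus the number of reversals inside epoch $j$; the extra unit pays for redrawing the sign. The $X_j$ are iid and bounded. Since $1\leq N\Delta^3/T$, there is an absolute constant $C_1$ with $\E[X_j]<(1+C_1\Delta)N\Delta^2/T$. Also
\[
B\leq rN+\sup_{i\geq0}\sum_{j\leq i}(X_j-rN).
\]
A random walk with bounded steps and negative mean has an integrable supremum, by Hoeffding's inequality and a union bound. We conclude that
\begin{equation}\label{eq:member}
\mathsf M(\theta)\in H_1(\Delta,r)\quad\text{whenever}\quad r\geq(1+C_1\Delta)\Delta^2/T(\theta).
\end{equation}

\paragraph{Indistinguishability.}
Take $\theta=\eta$ and $C\geq C_1$, so that \eqref{eq:member} applies. By \eqref{eq:pmf} and \eqref{eq:visible}, the predictions have the same law as under the model serving $\Delta[m_t]_\eta\in[-\eps,\eps]$, which is in $H_0$. When $\eps=0$, each pair is conditionally uniform on $\{0,1\}^2$. A level-$\alpha$ test therefore has power at most $\alpha$.

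Generate all private choices of the model from a seed $\omega$ consisting of independent uniform variables. For fixed $\omega$ the model is deterministic and has $|\delta_t|\geq\Delta$. By Fubini's theorem, $\E[B\mid\omega]<\infty$ for almost every $\omega$, and $P(\tau<\infty\mid\omega)\leq\alpha$ on a set of positive probability. Any seed with both properties gives the required deterministic model. \qed

For the variant with bounded gaps, use $\mbar=1-2(1-\theta)/M$. Then $|\delta_t|\leq M\Delta$, and the only other change is that $1-8\Delta$ in \eqref{eq:loss} becomes $1-4/M$.

\subsection{Proof of Proposition~\ref{prop:lower}}

If $r\geq(1+C_1\Delta)r^\star$, then $\mathsf M(\eta)\in H_1(\Delta,r)$ by \eqref{eq:member}, and $\E[\tau]=\infty$ under it. Otherwise choose $\theta>\eta$ with $T(\theta)=(1+C_1\Delta)\Delta^2/r$. Again \eqref{eq:member} applies. We may assume that $\E[\tau]<\infty$ under $\mathsf M(\theta)$.

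\paragraph{Information per step.}
Let $Q$ be the law of the predictions under $\mathsf M(\theta)$. Let $P$ be their law under the null model that computes the same function $m_t$ of past predictions and serves $\Delta[m_t]_\eta$. Their conditional laws are given by \eqref{eq:pmf} with parameters $a=\Delta[m_t]_\theta$ and $a'=\Delta[m_t]_\eta$, and $|a-a'|=\Delta\lambda(m_t)$. As a function of $a$, the relative entropy between these laws vanishes at $a'$ along with its first derivative. Its second derivative is $2/(1-4a^2)$. So the conditional relative entropy at time $t$ satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}_t\leq\frac{\Delta^2\lambda(m_t)^2}{1-4\Delta^2}=\frac{\Delta^2\big(A-(\sigma^2h)(m_t)\big)}{1-4\Delta^2}.
\end{equation}

\paragraph{Information up to a stopping time.}
Let $\nu=\tau\wedge n$, and take expectations under $Q$. Use \eqref{eq:gain} with $f=\sigma^{-2}$, the right inequalities in \eqref{eq:loss} and \eqref{eq:tele}, and $1/N\leq\Delta^3/T$. Optional stopping gives
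\[
\E\sum_{t\leq\nu}q_t\geq(1-O(\Delta))\frac{\Delta^2}{T}\E[\nu]-\frac12 .
\]
With $f=h$, equation \eqref{eq:gain} and the left inequalities give
\[
\Delta^2\,\E\sum_{t\leq\nu}(\sigma^2h)(m_t)\geq(1-O(\Delta))\,J\,\E\sum_{t\leq\nu}q_t .
\]
Insert both bounds into \eqref{eq:kl}. Since $J\leq AT$ and $r=(1+C_1\Delta)\Delta^2/T$, we obtain, for $C$ large enough,
\begin{align*}
\E\sum_{t\leq\nu}\mathrm{KL}_t
&\leq\Big(\Delta^2A-\frac{\Delta^2J}{T}+O(A\Delta^3)\Big)\E[\nu]+J\\
&\leq\big((1+C\Delta)\Delta^2A-rJ\big)\E[\nu]+J\ \leq\ G_+\E[\tau]+J .
\end{align*}

\paragraph{Expected stopping time.}
We finish with Wald's change of measure~\cite{wald}. By the chain rule, the left side above is the relative entropy of $Q$ with respect to $P$ on $\cF_\nu$. Let $p_n=Q(\tau\leq n)$. Since $P(\tau\leq n)\leq\alpha$, data processing bounds this relative entropy from below by
\[
p_n\log(p_n/\alpha)+(1-p_n)\log(1-p_n).
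\]
As $n\to\infty$ we have $p_n\to1$, so $\log(1/\alpha)\leq G_+\E[\tau]+J$. Lemma~\ref{lem:calc}(b) gives $J\leq\log(4\Delta^2/r)$. A deterministic model is obtained by fixing the seed, as in Appendix~\ref{app:hide}. \qed

\subsection{Proof of Proposition~\ref{prop:mix}}

Consider all triples $(\Delta',\theta',n')$ with rational $\Delta'\in(\eps,\Delta_0]$, rational $\theta'\in(\eps/\Delta',1)$, and $n'\in\mathbb N$. For each triple, keep wealth $1$ before time $n'$ and then follow the updates of Algorithm~\ref{alg:main} with parameters $(\Delta',\theta')$. Average these processes with fixed positive weights summing to one. The average is a nonnegative supermartingale under $H_0$, so the test has level $\alpha$.

Take a component with $n'=n$, $\Delta'\leq\Delta$, and weight $v$. The average has reached $1/\alpha$ by the time this component reaches $1/(v\alpha)$. Let $\gamma'$ and $J'$ be its constants in Proposition~\ref{prop:upper}, and let $B$ be the slack counted from time $n$. If $\gamma'>0$, then
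\[
\E[\tau]\leq n+\frac{\log(1/(v\alpha))+1+J'(1+\E[B])}{\gamma'} .
\]
Since $\gamma'$ is continuous in $(\Delta',\theta')$, it can be made arbitrarily close to $G_-$. \qed

\subsection{Proof of Proposition~\ref{prop:blind}}

\paragraph{Level-$\alpha$ sequential test.}
Split time into blocks $I_1,I_2,\dots$ of length $\ell=\lceil3/(\Delta-\eps)\rceil$, and put
\[
E_j=\frac{\prod_{t\in I_j}(1+g_t)+\prod_{t\in I_j}(1-g_t)}{2(1+\eps)^\ell}\in[0,2^\ell].
\]
Let $\overline E_j=\E[E_j\mid\cG_{(j-1)\ell}]$. Under $H_0$, iterated conditioning gives $\overline E_j\leq1$. After block $j$, multiply the wealth by $W_j=1+c(E_j-1)$, where $c=4^{-\ell-1}$. By Ville's inequality, rejecting at $1/\alpha$ has level $\alpha$.

\paragraph{Asymptotic power.}
For a blind model, the conditional expectation of $\prod_{t\in I_j}(1\pm g_t)$ is $\prod_{t\in I_j}(1\pm\delta_t)$. If the sign is constant on $I_j$, then
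\[
\overline E_j\geq\frac12\Big(\frac{1+\Delta}{1+\eps}\Big)^\ell\geq\frac12\exp\Big(\frac{\ell(\Delta-\eps)}{1+\Delta}\Big)\geq\frac{e^2}2 .
\]
On the other blocks $\overline E_j\geq0$. Since $B<\infty$ almost surely, those blocks have upper density at most $r\ell\leq1/2$. So the averages of $\overline E_j$ have limit inferior at least $e^2/4>5/4$. From $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$,
\[
\E[\log W_j\mid\cG_{(j-1)\ell}]\geq c(\overline E_j-1)-c^24^\ell=c\,(\overline E_j-5/4).
\]
The strong law for bounded martingale differences now shows that the wealth tends to infinity almost surely.

\paragraph{An undetectable blind model.}
Let $q=(\Delta-\eps)/(\Delta+\frac12)$, so that $q<2(\Delta-\eps)\leq r$. Draw a sign sequence in advance, starting from $s_0=1$ and reversing independently with probability $q$ at each step. Serve $s_t/2$ at a reversal and $\Delta s_t$ otherwise. This model is blind, and it lies in $H_1(\Delta,r)$ by the random walk bound used for \eqref{eq:member}. Whether a reversal occurs at time $t$ is independent of $(s_{t-1},\cF_{t-1})$. Hence
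\[
\E[\delta_t\mid\cF_{t-1}]=\big(\Delta(1-q)-q/2\big)\E[s_{t-1}\mid\cF_{t-1}]=\eps\,\E[s_{t-1}\mid\cF_{t-1}]\in[-\eps,\eps].
\]
By \eqref{eq:pmf}, the predictions have the same law as under a model in $H_0$. \qed

\end{document}
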